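\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\Em}{\underline{\mathcal E}}
\newcommand{\T}{\mathcal T}
\newcommand{\V}{\mathcal V}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}

\title{Global convergence of genetic kinetic based optimization\\
for general selection rules and without well-prepared data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the mean-field equation of genetic kinetic based optimization, in which agents switch between the roles of follower and leader. The known convergence theorem requires constant switching rates, well-prepared data and a noise that is exponentially small in the weight parameter $\alpha$. We remove these three restrictions. For every selection rule with bounded rates that keeps a positive fraction of leaders, the population approaches the global minimizer exponentially fast, with no bound on anisotropic noise and up to a sharp bound on isotropic noise. For a nondegenerate minimizer and large fixed $\alpha$, we prove consensus as $t\to\infty$, with optimality gap $O(\log\alpha/\alpha)$, under an explicit condition independent of $\alpha$. If the leaders are selected by rank and the weighted mean is computed from them, the same gap is reached with anisotropic noise of any strength.
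\end{abstract}

\noindent\textbf{Key words.} Global optimization; Mean-field equation; Leader--follower dynamics; Rank selection; Consensus-based optimization.

\section{Introduction}

Many gradient-free methods minimize a non-convex function $\E\colon\R^d\to\R$ by letting a swarm of agents agree on a point. In consensus-based optimization (CBO) \cite{PTTM,CCTT}, the agents drift towards a mean $\hat x$ weighted by $e^{-\alpha\E}$, and they are perturbed by a noise that vanishes at $\hat x$. Kinetic based optimization \cite{BBP} realizes this mechanism through binary interactions. Albi, Ferrarese and Totzeck \cite{AFT} added a selection step taken from genetic algorithms. In their method, called GKBO, noiseless leaders move towards $\hat x$ with strength $\nu_L$, followers move towards the leaders with strength $\nu_F$ and noise level $\sigma_F$, and the labels change in time.

Their main theorem \cite[Proposition 2]{AFT} states that the mean of the population tends to a point $\tilde x$, whose optimality gap is $\log2/\alpha$ plus the error in the Laplace principle for the initial law. For a positive continuous initial density and a nondegenerate minimizer, this is of order $\log\alpha/\alpha$. The theorem assumes a bounded $C^2$ objective, constant switching rates, a highly concentrated initial law whose support contains the minimizer, and
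\begin{equation}\label{old}
\nu_F=\nu_L>\tfrac12k\sigma_F^2\,e^{\alpha(\sup\E-\inf\E)},
\end{equation}
where $k=d$ for isotropic and $k=1$ for anisotropic noise. For given parameters, \eqref{old} does not allow $\alpha\to\infty$. The rank-based selection, which links the method to genetic algorithms, is not covered. It is studied numerically in \cite{AFT} and, for a localized variant, in \cite{FT}.

More is known for a single population. Fornasier, Klock and Riedl \cite{FKR,FKR2} removed well-preparedness for CBO on finite time horizons, under the condition $2\nu_F>k\sigma_F^2$ in our notation. For isotropic CBO, the assumption on the support was removed in \cite{FS,Sun}. Results on infinite horizons either keep a noise restriction that depends on $\alpha$ \cite{CCTT,GHKV}, or change the model so that the noise does not vanish \cite{HKS,BDP,FHKM}. For vanishing noise and data that are not well prepared, the infinite-horizon problem is described as unresolved in \cite[Section 1.1]{FHKM}. A finite-horizon result for a kinetic genetic algorithm with Boltzmann selection is given in \cite{BP}. None of these works treats label switching.

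We prove three results for GKBO. None needs concentrated data, a bounded objective, initial mass near the minimizer, or a parameter condition involving $\alpha$.
\begin{itemize}
\item Theorem~\ref{t1} gives exponential convergence to any prescribed accuracy, for continuous objectives and general selection rules. The accuracy is kept for a time proportional to $\alpha$, and a growing $\alpha(t)$ gives exact convergence. For $\nu_L\ge\nu_F$ the only noise condition is $(k-1)\sigma_F^2<2\nu_F$, which is void for anisotropic noise. Constant rates allow a strictly larger range. Both ranges are sharp.
\item Theorem~\ref{t2} is the direct counterpart of the theorem in \cite{AFT}. For a nondegenerate minimizer and fixed large $\alpha$, it gives exponential consensus at a point with gap $O(\log\alpha/\alpha)$. It allows either a general rule with $\nu_F=\nu_L$, or constant rates with any $\nu_F,\nu_L$. For the Rastrigin function, $2k\sigma_F^2\le\min\{\nu_F,\nu_L\}$ replaces \eqref{old}.
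\item Theorem~\ref{t3} concerns rank-based selection with $\hat x$ computed from the leaders, a variant proposed in \cite[Section 6.2]{AFT}. It gives consensus with the same gap, at fixed $\alpha$ and for all times, in the whole range $(k-1)\sigma_F^2<2\nu_F$.
\end{itemize}
As in \cite{FKR}, we combine a quantitative Laplace principle with a lower bound on the mass near the minimizer. Our lower bound rests on a steering argument, because the drift and the noise of the followers have different centres. To reach $t=\infty$, we show that an average of a convex surrogate of $\E$ decreases.

Sections~\ref{s2} and \ref{s3} describe the model and the assumptions. Section~\ref{s4} contains the moment estimates and the convergence theorems. Section~\ref{s5} treats sharpness and benchmark functions, and Section~\ref{s6} lists what remains open.

\section{Genetic kinetic based optimization}\label{s2}

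\subsection{Followers and leaders}

Let $f_0(t)$ and $f_1(t)$ be the distributions of followers and leaders. Their sum $g=f_0+f_1$ is a probability measure. For $\lambda\in\{0,1\}$ we write
\[
\rho_\lambda=\int df_\lambda,\qquad M_\lambda=\frac1{\rho_\lambda}\int x\,df_\lambda,\qquad m=\int x\,dg,\qquad \V=\int|x-m|^2dg .
\]
The variance $\V$ dominates the sum of the variances $v_\lambda=\int|x-M_\lambda|^2df_\lambda$, which is the quantity studied in \cite{AFT}. The minimizer is estimated by
\begin{equation}\label{xhat}
\hat x=\frac{\int x\,e^{-\alpha\E}\,d\tilde g}{\int e^{-\alpha\E}\,d\tilde g}.
\end{equation}
The standard choice is $\tilde g=g$. For the weighted strategy defined below we also allow $\tilde g=f_1$. The diffusion matrix is $D(y)=|y|\,\mathrm{Id}$ (isotropic, $k=d$) or $D(y)=\operatorname{diag}(y)$ (anisotropic, $k=1$). We set
\[
\kappa=\nu_L/\rho_1,\qquad \gamma_F=\tfrac12(k-1)\sigma_F^2 .
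\]

\subsection{Selection of leaders}

The net flux from followers to leaders is $\T=\pi_{F\to L}f_0-\pi_{L\to F}f_1$. A \emph{selection rule} is any pair of measurable rates $\pi_{F\to L}(x,t),\pi_{L\to F}(x,t)\in[0,\bar\pi]$ for which $\rho_1(t)\ge\rho_*>0$ at all times. The rates may depend on $(f_0,f_1)$ and on $\alpha$ in any way. The main examples come from \cite{AFT}.

The \emph{random strategy} has constant rates $\pi_{FL},\pi_{LF}>0$. As in \cite{AFT}, we always take it in equilibrium, so that $\pi_{FL}\rho_0=\pi_{LF}\rho_1$.

The \emph{weighted strategy} uses the rank $\omega(x,t)=g(t)(\{\E<\E(x)\})$ and a threshold $\bar\omega\in(0,1)$. Followers in $P_t=\{\omega(\cdot,t)<\bar\omega\}$ are promoted at rate $1$, and leaders in $\{\omega(\cdot,t)>\bar\omega\}$ are demoted at rate $1$. It has the following properties.
\begin{itemize}
\item[(W1)] If $x\in P_t$ and $y\notin P_t$, then $\E(x)<\E(y)$.
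\item[(W2)] $g(t)(P_t)\ge\bar\omega$.
\item[(W3)] If $g(t)(F)\ge\bar\omega$, then $\E\le\sup_F\E$ on $P_t$.
\end{itemize}
The first and third follow from the definition. The second holds because the law of $\omega$ under $g$ is stochastically dominated by the uniform law on $[0,1]$. In particular $\rho_1'\ge\bar\omega-\rho_1$, so $\rho_1$ stays away from zero if $\rho_1(0)>0$. The same holds for convex combinations of the two strategies.

We call the weighted strategy \emph{equilibrated} if $\rho_1\equiv\bar\omega$. This is the case when $\rho_1(0)=\bar\omega$ and $g(t)$ never charges a level set of $\E$, since then $\rho_1'=\bar\omega-\rho_1$.

\section{The mean-field equation}\label{s3}

For $\nu_F,\nu_L,\sigma_F>0$, the system derived in \cite[(3.8)]{AFT} is
\begin{equation}\label{mf}
\begin{aligned}
\partial_tf_0&=\frac{\sigma_F^2}2\sum_i\partial_{ii}\big[D_{ii}(x-\hat x)^2f_0\big]-\nu_F\nabla\cdot[(M_1-x)f_0]-\T,\\
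\partial_tf_1&=-\kappa\nabla\cdot[(\hat x-x)f_1]+\T .
\end{aligned}
\end{equation}
By a solution we mean the law of an agent with position $X_t$ and label $\Lambda_t$, where
\[
dX=(1-\Lambda)\big[\nu_F(M_1-X)\,dt+\sigma_FD(X-\hat x)\,dW\big]+\Lambda\kappa(\hat x-X)\,dt
\]
and $\hat x,M_1$ are locally bounded in time. The agent carries an independent Poisson clock of rate $\bar\pi$. At each ring, its label changes with probability equal to the current rate divided by $\bar\pi$. We assume that $g(0)$ has a finite second moment. Then the moments up to order two are continuous in time, and so is $\hat x$, also when $\alpha$ is a continuous function of time. Like \cite{AFT}, we do not discuss well-posedness. Our results hold for every solution.

Let $\varphi\in C^2$ have bounded Hessian, and put $a_\lambda=\int\varphi\,df_\lambda$ and
\[
\mathcal B(y,x)=\varphi(y)-\varphi(x)-\nabla\varphi(x)\cdot(y-x),\qquad N_\varphi(x)=\tfrac12\sigma_F^2\tr\big(D(x-\hat x)^2\nabla^2\varphi(x)\big).
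\]
It\^o's formula gives, for almost every $t$,
\begin{align}
a_0'&=\nu_F\big(\rho_0\varphi(M_1)-a_0\big)-\nu_F\int\mathcal B(M_1,x)\,df_0+\int N_\varphi\,df_0-\int\varphi\,d\T,\label{w0}\\
a_1'&=\nu_L\varphi(\hat x)-\kappa a_1-\kappa\int\mathcal B(\hat x,x)\,df_1+\int\varphi\,d\T.\label{w1}
\end{align}
For convex $\varphi$ we have $\mathcal B\ge0$ and $\varphi(M_1)\le a_1/\rho_1$.

We use the following assumptions on the objective.
\begin{itemize}
\item[(E1)] $\E$ is continuous, and there is $x^*$ with $\inf_{|x-x^*|\ge r}\E>\E(x^*)=:\Em$ for all $r>0$.
\item[(E2)] For some $q,c,C>0$, $c|x-x^*|^q\le\E(x)-\Em\le C|x-x^*|^q$ near $x^*$.
\item[(E3)] For some $q>0$, $\Psi=(\E-\Em)^{2/q}$ is $C^2$ near $x^*$, and $H=\nabla^2\Psi(x^*)$ is positive definite.
\end{itemize}
Note that (E3) implies (E2). Under (E3), let $|y|_H^2=y\cdot Hy$, and let $\Gamma$ be the least constant with
\[
\tr\big(D(y)^2H\big)\le\Gamma|y|_H^2\qquad\text{for all }y .
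\]
Always $\Gamma\ge k$. For isotropic noise $\Gamma=\tr H/\lambda_{\min}(H)$. For anisotropic noise and diagonal $H$, $\Gamma=1$.

The assumptions on the initial datum are the following.
\begin{itemize}
\item[(I1)] Some $x_0\in\supp\tilde g(0)$ satisfies $\E(x_0)<\liminf_{|x|\to\infty}\E(x)$.
\item[(I2)] Either $f_0(0)$ charges each of the $2^d$ open orthants with vertex $x^*$, or the noise is isotropic, $d\ge2$ and $\supp f_0(0)$ has at least two points.
\end{itemize}
Under (E1), condition (I1) is automatic if $\E$ is coercive or if $x^*\in\supp\tilde g(0)$. Finally, we consider two parameter regimes.
\begin{itemize}
\item[(P1)] The selection rule is arbitrary, $\nu_L\ge\nu_F$ and $\gamma_F<\nu_F$.
\item[(P2)] The strategy is random and $\gamma_F<\nu_F+\kappa\pi_{FL}/(\kappa+\pi_{LF})$.
\end{itemize}

We write $A(t)=\int|x-x^*|\,dg(t)$ for the Wasserstein-1 distance from $g(t)$ to $\delta_{x^*}$. In all proofs we normalize $x^*=0$ and $\Em=0$, and we write $w=e^{-\alpha\E}$. Balls $B_r(y)$ are closed, and $B_r=B_r(0)$. Constants may depend on $\E$, the initial datum and the model parameters, including $\bar\pi$ and $\rho_*$. They do not depend on $t$ or $\alpha$ unless this is indicated.

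\section{Moment estimates and convergence to the global minimum}\label{s4}

\subsection{Evolution of the moments}

We often use the following form of Gr\"onwall's lemma. If $u'\le-cu+h$, where $h>0$, $h'\ge-c'h$ and $c'<c$, then
\begin{equation}\label{gr}
u(t)\le e^{-c(t-s)}u(s)+h(t)/(c-c')\qquad(s\le t).
\end{equation}
For strong noise the second moment grows, so we start with the first.

\begin{proposition}\label{p1}
Assume (P1) or (P2). There are $\beta>0$ and $C_1\ge1$ with the following property. Let $z\in\R^d$, and let $h>0$ be Lipschitz with $-\beta h\le h'\le0$ and $|\hat x-z|\le h$ on $[s,t]$. Then
\[
\int|x-z|\,dg(t)\le C_1\Big(e^{-\beta(t-s)}\int|x-z|\,dg(s)+h(t)\Big).
\]
Under (P1), any $\beta\in(0,\nu_F-\gamma_F)$ is allowed.
\end{proposition}

\begin{proof}
We do not use \eqref{xhat}, so we may translate $z$ to $0$. Split $x$ into $d/k$ blocks $x^{(j)}\in\R^k$, and let
\[
\varphi_h(x)=\sum_j\sqrt{|x^{(j)}|^2+h^2}.
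\]
This function is convex, increases with $h$, and satisfies $|x|\le\varphi_h(x)\le\sqrt d\,|x|+dh$. For $y\in\R^k$ and $\psi=(|y|^2+h^2)^{1/2}$ we have $\Delta\psi=(k-1)/\psi+h^2/\psi^3$. If $|\hat y|\le h$, then $|y-\hat y|^2\le\min\{\psi^2+2h\psi,2\psi^2\}$, so $|y-\hat y|^2\Delta\psi\le(k-1)\psi+2kh$. Summing over the blocks gives
\begin{equation}\label{noise}
N_{\varphi_h}\le\gamma_F\varphi_h+d\sigma_F^2h .
\end{equation}
Since $h'\le0$, equations \eqref{w0}--\eqref{w1} for $\varphi=\varphi_{h(t)}$ yield
\begin{equation}\label{sys}
\begin{aligned}
a_0'&\le(\gamma_F-\nu_F)a_0+\nu_F\rho_0\varphi_h(M_1)+Ch-\textstyle\int\varphi_h\,d\T,\\
a_1'&\le-\kappa a_1+Ch+\textstyle\int\varphi_h\,d\T .
\end{aligned}
\end{equation}
Under (P1), we use $\varphi_h(M_1)\le a_1/\rho_1$ and $(\nu_F\rho_0-\nu_L)/\rho_1\le-\nu_F$. This gives $(a_0+a_1)'\le-(\nu_F-\gamma_F)(a_0+a_1)+Ch$, and \eqref{gr} proves the claim.

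Under (P2), the means satisfy
\[
M_0'=(\nu_F+\pi_{FL})(M_1-M_0),\qquad M_1'=\pi_{LF}(M_0-M_1)+\kappa(\hat x-M_1).
\]
The matrix of this system has negative trace and positive determinant. By (P2), so does
\begin{equation}\label{Q}
Q=\begin{pmatrix}\gamma_F-\nu_F-\pi_{FL}&\pi_{LF}\\ \pi_{FL}&-\kappa-\pi_{LF}\end{pmatrix}.
\end{equation}
Choose $\beta$ so that both matrix exponentials are $O(e^{-2\beta t})$. Variation of constants gives $|M_1|\le C\tilde h$, where $\tilde h(t)=e^{-\beta(t-s)}\int|x|\,dg(s)+h(t)$. Then \eqref{sys} reads $a'\le Qa+C\tilde h$ componentwise, for $a=(a_0,a_1)^\top$. The entries of $e^{tQ}$ are nonnegative, so $a_0+a_1\le C\tilde h$.
\end{proof}

The next lemma replaces $\E$ by a uniformly convex function that ranks good points in the same way. Inequality \eqref{assoc} has no error term, which is what allows us to reach $t=\infty$.

\begin{lemma}\label{l1}
Assume (E1) and (E3), and let $\epsilon\in(0,1)$. There are $b,\alpha_1>0$ and $\Phi\in C^2(\R^d)$ with
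\[
(1-\epsilon)H\le\nabla^2\Phi\le(1+\epsilon)H,\qquad\min\{\Phi,b\}=\min\{\Psi,b\},
\]
and with the following property. Let $\alpha\ge\alpha_1$, and let $\mu$ be a probability measure with $\int\Phi\,d\mu\le b/4$. Then $Z=\int e^{-\alpha(\E-\Em)}d\mu\ge e^{-\alpha b^{q/2}}$, and
\begin{equation}\label{assoc}
\Phi\Big(\frac1Z\int x\,e^{-\alpha(\E-\Em)}d\mu\Big)\le\int\Phi\,d\mu .
\end{equation}
\end{lemma}

\begin{proof}
Let $\chi$ be a smooth cutoff, equal to $1$ on $B_1$ and supported in $B_2$. Put
\[
\Phi(x)=\tfrac12|x|_H^2+\chi(x/r)\big(\Psi(x)-\tfrac12|x|_H^2\big).
\]
The bracket, its gradient and its Hessian are $o(|x|^2)$, $o(|x|)$ and $o(1)$ at $0$. Hence the Hessian bounds hold for small $r$, and $\Phi$ is comparable to $|x|^2$. We have $\Phi=\Psi$ on $B_r$. By (E1), both functions exceed some $b>0$ outside $B_r$.

Markov's inequality gives $\mu(\Phi\le b/2)\ge\frac12$. Thus $Z\ge\frac12e^{-\alpha(b/2)^{q/2}}\ge e^{-\alpha b^{q/2}}$ for large $\alpha$. Now write
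\[
\int(w-Z)\Phi\,d\mu=\int(w-Z)\min\{\Psi,b\}\,d\mu+\int(w-Z)(\Phi-b)_+\,d\mu .
\]
The first term is the covariance of a decreasing and a nondecreasing function of $\E$. It is nonpositive by Chebyshev's association inequality. The second is nonpositive because $w\le e^{-\alpha b^{q/2}}\le Z$ where $\Phi>b$. Hence $Z^{-1}\int\Phi w\,d\mu\le\int\Phi\,d\mu$, and Jensen's inequality gives \eqref{assoc}.
\end{proof}

Weighted averages of convex functions are classical Lyapunov functions for linear averaging dynamics, see for example \cite{TN}. Here the weight is chosen to cancel the exchange between the two species.

\begin{proposition}\label{p2}
Assume (E1) and (E3). Suppose that $\nu_F=\nu_L$ or that the strategy is random, and that
\begin{equation}\label{new}
(2-\rho_*)\,\Gamma\sigma_F^2<\nu:=\min\{\nu_F,\nu_L\}.
\end{equation}
Let $\theta=1$ in the first case and $\theta=(\nu_F+\pi_{FL})/(\nu_L+\pi_{FL})$ in the second. If $\epsilon$ in Lemma~\ref{l1} is small enough, then $S=\int\Phi\,d(f_0+\theta f_1)$ satisfies
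\begin{equation}\label{S}
S'\le\theta\nu_L\Big(\Phi(\hat x)-\int\Phi\,dg\Big)-c\V
\end{equation}
with $c>0$. Moreover, with $\nu'=\min\{2\nu_F-k\sigma_F^2,2\nu_L\}>\nu$,
\begin{equation}\label{V}
\V'\le-\nu'\V+C\big(|\hat x-m|\sqrt\V+|\hat x-m|^2\big).
\end{equation}
\end{proposition}

\begin{proof}
Take $\varphi=\Phi$ in \eqref{w0}--\eqref{w1}, and let $G=a_0-\rho_0a_1/\rho_1=\int\Phi\,dg-a_1/\rho_1$. Then
\[
\rho_0\Phi(M_1)-a_0\le-G,\qquad\nu_L\Phi(\hat x)-\kappa a_1=\nu_L\Big(\Phi(\hat x)-\int\Phi\,dg+G\Big).
\]
The terms of $S'$ that contain $G$ or $\T$ add up to $(\theta\nu_L-\nu_F)G+(\theta-1)\int\Phi\,d\T$. This vanishes if $\nu_F=\nu_L$. It also vanishes for the random strategy, where $\int\Phi\,d\T=\pi_{FL}G$. In both cases $\theta\nu_L\ge\nu$.

Let $J_0=\int|x-M_1|_H^2df_0$ and $J_1=\rho_1^{-1}\int|x-\hat x|_H^2df_1$, and note that $J_1\ge|M_1-\hat x|_H^2$. The terms containing $\mathcal B$ contribute at most $-\frac12(1-\epsilon)\nu(J_0+J_1)$. For the noise we have $N_\Phi\le\frac12(1+\epsilon)\Gamma\sigma_F^2|x-\hat x|_H^2$ and
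\begin{equation}\label{J}
\int|x-\hat x|_H^2df_0\le\big(\sqrt{J_0}+\sqrt{\rho_0J_1}\big)^2\le(2-\rho_*)(J_0+J_1).
\end{equation}
By \eqref{new}, these contributions sum to at most $-c(J_0+J_1)$ for small $\epsilon$. By \eqref{J}, $\V\le\int|x-\hat x|^2dg\le C(J_0+J_1)$. This proves \eqref{S}.

Since $\int(x-m)\,df_0=-\rho_1(M_1-m)$, we have
\begin{align*}
\V'={}&-2\nu_F\rho_1|M_1-m|^2-2\nu_F\int|x-m|^2df_0-2\kappa\int|x-m|^2df_1\\
&+2\nu_L(M_1-m)\cdot(\hat x-m)+k\sigma_F^2\int|x-\hat x|^2df_0 .
\end{align*}
We expand the last square around $m$, and use $\kappa\ge\nu_L$ and $|M_1-m|^2\le\V/\rho_*$. This gives \eqref{V}. Finally, $\nu'>\nu$ because $k\sigma_F^2\le\Gamma\sigma_F^2<\nu$.
\end{proof}

\subsection{Mass close to the minimizer}

Splitting the numerator of \eqref{xhat} at $|x|=r$ gives, for every bounded Borel set $F$,
\begin{equation}\label{lap}
|\hat x|\le r+\frac{A}{\tilde g(F)}\exp\Big(-\alpha\big(\inf_{|x|\ge r}\E-\sup_F\E\big)\Big).
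\end{equation}
This is a form of the quantitative Laplace principle of \cite[Proposition 4.5]{FKR}. To use it we need a lower bound on $\tilde g(F)$. No modulus of continuity of $\hat x$ is available uniformly in $\alpha$, so the bound must hold for arbitrary bounded paths.

Fix a length $l>0$ and an interval $[s,s+\tau]$, and put $\hat y=\hat x/l$. We call a Lipschitz path $\xi$ on this interval \emph{$L$-admissible} if, almost everywhere,
\[
|\xi'|\le\frac L\tau|\xi-\hat y|\quad\text{(isotropic)},\qquad|\xi_i'|\le\frac L\tau|\xi_i-\hat y_i|\ \text{ for all }i\quad\text{(anisotropic)}.
\]
The second condition implies the first. The next lemma is a quantitative version of the change of measure behind the Stroock--Varadhan support theorem \cite{SV}.

\begin{lemma}\label{l2}
For all $R,L,r>0$ there are $\varrho,\tau_0>0$, independent of $l$ and $s$, with the following property. Let $\tau\le\tau_0$, let $|\hat x|,|M_1|\le Rl$ on $[s,s+\tau]$, and let $\xi$ be $L$-admissible with $|\xi|\le R$. Then a follower located at any point of $lB_\varrho(\xi(s))$ at time $s$ is a follower in $lB_r(\xi(s+\tau))$ at time $s+\tau$ with probability at least
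\[
\tfrac14\exp\big(-\bar\pi\tau-dL^2/(\sigma_F^2\tau)\big).
\]
\end{lemma}

\begin{proof}
With probability $e^{-\bar\pi\tau}$, independently of $W$, the clock does not ring. In that case $X/l$ coincides with the solution of
\[
dY=\nu_F(M_1/l-Y)\,dt+\sigma_FD(Y-\hat y)\,dW .
\]
By admissibility, $\xi'=D(\xi-\hat y)u$ for a deterministic $u$ with $|u|\le\sqrt dL/\tau$. Let $\mathbb Q$ be the Girsanov measure under which $W-\sigma_F^{-1}\int u\,dt$ is a Brownian motion. Under $\mathbb Q$, the process $Y$ has the additional drift $D(Y-\hat y)u$. The map $D$ is $1$-Lipschitz in operator norm, so $z=\mathbb E_{\mathbb Q}|Y-\xi|^2$ satisfies
\[
z'\le2\sqrt dLz/\tau+C_R(1+z).
\]
For $\tau\le1$ this gives $z(s+\tau)\le e^{2\sqrt dL+C_R}(\varrho^2+C_R\tau)$, which is at most $r^2/2$ for small $\varrho$ and $\tau_0$. The event $F=\{|Y_{s+\tau}-\xi(s+\tau)|\le r\}$ then has $\mathbb Q(F)\ge\frac12$. By the Cauchy--Schwarz inequality,
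\[
\tfrac14\le\mathbb P(F)\,\mathbb E\big[(d\mathbb Q/d\mathbb P)^2\big]\le\mathbb P(F)\,e^{dL^2/(\sigma_F^2\tau)}.\qedhere
\]
\end{proof}

The point $\hat y$ can block one route by switching off the noise on it, but it cannot block two.

\begin{lemma}\label{l3}
Consider two segments in $\R^n$, of length at most $2R$ and at distance at least $2\zeta>0$. Let $\hat y\colon[s,s+\tau]\to\R^n$ be measurable. Then in one of the segments, any two points are joined by a monotone path $\xi$ on $[s,s+\tau]$ with $|\xi'|\le4R|\xi-\hat y|/(\zeta\tau)$.
\end{lemma}

\begin{proof}
At each time, $\hat y$ is at distance at least $\zeta$ from one of the segments. For one of them, this happens on a set of times of measure at least $\tau/2$. Move at constant speed during these times, and rest otherwise.
\end{proof}

\subsection{Convergence to the global minimum}

Let $\beta$ be as in Proposition~\ref{p1}; it may be decreased freely. A \emph{scale} is a Lipschitz function $\ell$ with $\ell(0)=1$ and $-\beta\ell\le\ell'\le0$. In particular, $e^{-\beta t}\le\ell(t)\le1$.

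\begin{theorem}\label{t1}
Assume (E1), (I1), (I2), and either (P1) or (P2). There is $C>0$ such that the following hold.
\begin{itemize}
\item[(i)] For each $\varepsilon\in(0,1]$ there is $K_\varepsilon$ such that, for constant $\alpha$,
\[
A(t)+|\hat x(t)-x^*|\le C\max\{e^{-\beta t},\varepsilon\}\qquad\text{whenever }K_\varepsilon(1+t)\le\alpha .
\]
\item[(ii)] Under (E2) there is $K\ge1$ such that, if $\ell$ is a scale and $\alpha(\cdot)$ is continuous with $\alpha(t)\ell(t)^q\ge K(1+t)$ on $[0,T]$, then
\[
A(t)+|\hat x(t)-x^*|\le C\ell(t)\qquad\text{on }[0,T].
\]
In particular, $\alpha(t)=K(1+t)e^{q\beta t}$ gives $A(t)\le Ce^{-\beta t}$ for all $t\ge0$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $I=[\varepsilon,1]$ and $q=1$ in case (i), and let $I=(0,1]$ in case (ii). In both cases, for each $\delta\in(0,1)$ there are $\eta\in(0,\delta)$ and $c>0$ with
\begin{equation}\label{gap}
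\inf_{|x|\ge\delta l}\E-\sup_{|x|\le\eta l}\E\ge cl^q\qquad(l\in I).
\end{equation}
In case (i) this follows from (E1). In case (ii) it follows from (E2) and the bound $\E\ge c\min\{|x|,1\}^q$. We prove the statement in (ii) for scales with values in $I$, with $K$ depending on $I$ and $C$ independent of $I$. Part (i) is then the choice $\ell=\max\{e^{-\beta t},\varepsilon\}$, $K_\varepsilon=K/\varepsilon$. Note that $\alpha\ge K$ throughout.

\emph{Step 1: short times.} By (I1), there are $r_0>0$ and $R_0\ge3$ with $\inf_{|x|\ge R_0-2}\E>\sup_{B_{2r_0}(x_0)}\E$. As long as $|\hat x|\le R_0$, Proposition~\ref{p1} bounds $A$, and hence $|M_1|\le A/\rho_*$. An agent starting in $B_{r_0}(x_0)$ then has mean square displacement at most $Ct$ for $t\le1$, and changes its label with probability at most $\bar\pi t$. So there is $t_0\in(0,1]$ such that, at such times $t\le t_0$,
\[
\tilde g(t)(B_{2r_0}(x_0))\ge\tfrac12\tilde g(0)(B_{r_0}(x_0))>0 .
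\]
For large $K$, \eqref{lap} gives $|\hat x|\le R_0-1$ at these times, and also at $t=0$. By continuity, $|\hat x|\le R_0$ up to time $\min\{t_0,T\}$.

\emph{Step 2: the continuation argument.} For each $\varsigma\in\{\pm1\}^d$ we fix a point $y^\varsigma$ in the open orthant with signs $\varsigma$. In the first case of (I2), we take $y^\varsigma\in\supp f_0(0)$. In the second case, we take $y^\varsigma=\varsigma$ and also fix distinct points $y',y''\in\supp f_0(0)$. Choose $\delta\in(0,1)$ with $\varsigma_iy_i^\varsigma\ge4\delta$ for all $\varsigma$ and $i$.

Put $R_1=R_0e^\beta$ and $C_2=C_1(A(0)+R_1)$. Take $R>\max\{R_1,C_2/\rho_*\}$ so large that $B_{R-1}$ contains all the chosen points. Let $[0,T^\sharp]\subset[0,T]$ be the maximal interval on which
\begin{equation}\label{boot}
|\hat x|\le R\ell,\qquad A\le\rho_*R\ell .
\end{equation}
On this interval $|M_1|\le R\ell$ as well. It suffices to prove $|\hat x|\le R_1\ell$ on $[0,T^\sharp]$. Indeed, Proposition~\ref{p1} then gives $A\le C_2\ell$, so both inequalities in \eqref{boot} are strict and $T^\sharp=T$. For $t\le t_0$, the required bound follows from Step~1. From now on, all times lie in $[0,T^\sharp]$.

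\emph{Step 3: four mass estimates.} Let $\eta$ be given by \eqref{gap} with $\delta/2$ in place of $\delta$. Let $\eta'$ be given by \eqref{gap} with $\eta/4$ in place of $\delta$. For a radius $\varrho\le\delta$ chosen below, put
\[
\mu(t)=\min_\varsigma f_0(t)\big(\ell(t)B_\varrho(y^\varsigma)\big).
\]
We claim that for each sufficiently small $\tau$ there is $p\in(0,1)$, independent of $K$, $\alpha$ and $\ell$, such that:
\begin{itemize}
\item[(a)] $g(s+\tau)(B_{\eta'\ell(s+\tau)})\ge p\mu(s)$;
\item[(b)] if $|\hat x|\le\delta\ell$ on $[s,s+\tau]$, then $\mu(s+\tau)\ge p\mu(s)$;
\item[(c)] $\mu\ge p$ on $[\tau,4\tau]$;
\item[(d)] if $g(s)(B_{\eta'\ell(s)})\ge n$ for all $s\in[t-\tau,t]$, then $\tilde g(t)(B_{\eta\ell(t)})\ge pn$.
\end{itemize}
We assume that $4\tau\le t_0$ and $e^{-4\beta\tau}\ge\frac12$.

For (a), take $l=\ell(s)$ and $\zeta=\min\{\delta,\eta'/(4\sqrt d)\}$. Apply Lemma~\ref{l3} in each coordinate to the segments $\pm[\zeta,R]$. This yields a sign vector $\varsigma$ and a $(4R/\zeta)$-admissible path in $B_R$ from $y^\varsigma$ to $\zeta\varsigma$. Lemma~\ref{l2} with $r=\eta'/4$ provides $\varrho$, which we decrease so that $\varrho\le\delta$. Since $\ell(s)B_r(\zeta\varsigma)\subset B_{\eta'\ell(s+\tau)}$, we obtain (a).

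For (b), take $l=\ell(s)$ and $\vartheta=\ell(s+\tau)/\ell(s)\in[\frac12,1]$. Join any $y\in B_\varrho(y^\varsigma)$ to $\vartheta y^\varsigma$ by a straight path with constant speed. Along it $\varsigma_i\xi_i\ge2\delta$, while $|\hat y_i|\le\delta$. The path is therefore $(2R/\delta)$-admissible. Lemma~\ref{l2} with $r=\varrho/2$ gives (b).

For (c), take $l=1$ and the interval $[0,t]$. In the first case of (I2), use the constant path at $y^\varsigma$. In the second case, pick a point of $B_{\varrho/16}(y^\varsigma)$ off the line through $y'$ and $y''$. The segments from $y'$ and $y''$ towards this point, stopped just before it, are disjoint. Lemma~\ref{l3} gives an admissible path along one of them, with a fixed $L$. In both cases the path starts at one of finitely many fixed points of $\supp f_0(0)$ and ends in $B_{\varrho/8}(y^\varsigma)$. Lemma~\ref{l2} with $r=\varrho/8$ bounds $f_0(t)(B_{\varrho/4}(y^\varsigma))$ from below, uniformly for $t\in[\tau,4\tau]$. For small $\tau$, this ball lies in $\ell(t)B_\varrho(y^\varsigma)$.

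Claim (d) is trivial if $\tilde g=g$, so consider the weighted strategy with $\tilde g=f_1$. Put $F_s=P_s\cap B_{\eta\ell(s)/4}$. By (W1) and the choice of $\eta'$, either $B_{\eta'\ell(s)}\subset P_s$ or $P_s\subset B_{\eta\ell(s)/4}$. With (W2), this gives $g(s)(F_s)\ge\min\{n,\bar\omega\}\ge\bar\omega n$. The norm of a leader's position grows at speed at most $\kappa|\hat x|\le\nu_LR\ell/\rho_*$. For small $\tau$, a leader in $F_s$ at time $s$ whose clock does not ring in $(s,t]$ therefore lies in $B_{\eta\ell(t)}$ at time $t$. Hence $n_1=f_1(t)(B_{\eta\ell(t)})$ satisfies
\[
n_1\ge e^{-\bar\pi\tau}f_1(s)(F_s)\quad(t-\tau\le s\le t),\qquad n_1\ge e^{-\bar\pi\tau}\int_{t-\tau}^tf_0(s)(F_s)\,ds .
\]
The second bound counts the agents promoted in $F_s$ at their last ring $s$. Integrating the first bound in $s$ and adding the second gives $(1+\tau)n_1\ge e^{-\bar\pi\tau}\tau\bar\omega n$, which is (d).

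\emph{Step 4: induction.} Fix such $\tau$ and $p$. Suppose that $\mu(t)\ge p^{t/\tau}$ on $[\tau,j\tau]$ for some $j\ge4$. By (c), this holds for $j=4$. By (a) and (d),
\[
\tilde g(t)(B_{\eta\ell(t)})\ge p^{1+t/\tau}\qquad\text{on }[3\tau,(j+1)\tau].
\]
On this interval, \eqref{lap}, \eqref{gap} and \eqref{boot} give
\[
|\hat x(t)|\le\tfrac12\delta\ell(t)+R\ell(t)\,p^{-1-t/\tau}e^{-cK(1+t)}\le\delta\ell(t),
\]
provided that $K$ is large, independently of $j$. Now (b) extends the bound on $\mu$ to $[\tau,(j+1)\tau]$. Thus $|\hat x|\le\delta\ell\le R_1\ell$ on $[3\tau,T^\sharp]$. Since $3\tau\le t_0$, this completes Step~2.
\end{proof}

We now keep $\alpha$ fixed and let $t\to\infty$. Decrease $\beta$ so that $2\beta<\min\{\nu_F,\nu_L\}$, and put
\[
T_\alpha=\frac{\log\alpha}{q\beta},\qquad\varepsilon_\alpha=\Big(\frac{K(1+T_\alpha)}\alpha\Big)^{1/q},\qquad\ell_\alpha(t)=\max\{e^{-\beta t},\varepsilon_\alpha\}.
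\]
For large $\alpha$, we have $\varepsilon_\alpha^q\le C\log\alpha/\alpha$, the function $\ell_\alpha$ is a scale, and $\ell_\alpha(T_\alpha)=\varepsilon_\alpha$. Theorem~\ref{t1}(ii) gives
\begin{equation}\label{entry}
A+|\hat x-x^*|\le C\ell_\alpha\qquad\text{on }[0,T_\alpha].
\end{equation}

\begin{theorem}\label{t2}
Let $\tilde g=g$, and assume (E1), (E3), (I1) and (I2). Suppose that either $\nu_F=\nu_L$ and the selection rule is arbitrary, or the strategy is random. Assume the noise condition \eqref{new}. Then there are $\alpha_0,C>0$ such that, for every constant $\alpha\ge\alpha_0$,
\[
\int|x-x^*|^2dg(t)\le C\Big(e^{-2\beta t}+\Big(\frac{\log\alpha}\alpha\Big)^{2/q}\Big)\qquad\text{for all }t\ge0 .
\]
Moreover, there is $\tilde x\in\R^d$ with
\[
\int|x-\tilde x|^2dg(t)=O(e^{-\nu t})\quad\text{as }t\to\infty,\qquad\E(\tilde x)\le\Em+C\,\frac{\log\alpha}\alpha .
\]
The constant in $O(e^{-\nu t})$ may depend on $\alpha$ and on the solution.
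\end{theorem}

\begin{proof}
Condition \eqref{new} gives $\gamma_F<\nu_F$. So (P1) or (P2) holds, and \eqref{entry} applies. The quantities $S$, $\int\Phi\,dg$ and $\int|x|^2dg$ are comparable, and $\theta\nu_L\int\Phi\,dg\ge\nu S$. By \eqref{S}, $S'\le-\nu S+C\ell_\alpha^2$ on $[0,T_\alpha]$. By \eqref{gr}, $S\le C\ell_\alpha^2$ there.

Take $\alpha\ge\alpha_1$ so large that $S\le S(T_\alpha)$ implies $\int\Phi\,dg\le b/8$. As long as $\int\Phi\,dg\le b/4$, inequalities \eqref{assoc} and \eqref{S} give $S'\le-c\V$. By continuity, this holds for all $t\ge T_\alpha$. Therefore
\[
S(t)\le C\varepsilon_\alpha^2\quad(t\ge T_\alpha),\qquad\int_{T_\alpha}^\infty\V\,dt<\infty .
\]
This proves the first claim.

For $t\ge T_\alpha$ we have $\hat x-m=Z^{-1}\int(x-m)(w-w(m))\,dg$, with $Z\ge e^{-\alpha b^{q/2}}$. Hence
\[
|\hat x-m|\le\vartheta(t)\sqrt\V,\qquad\vartheta(t)=e^{\alpha b^{q/2}}\|w-w(m)\|_{L^2(g(t))}.
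\]
Since $\vartheta$ is bounded, \eqref{V} gives $\V'\le C_\alpha\V$. It follows that $\V(t)\le e^{C_\alpha}\int_{t-1}^t\V\,ds\to0$. As $m$ is bounded and $w$ is bounded and continuous, we get $\vartheta(t)\to0$. Then \eqref{V} gives $\V'\le-\nu\V$ for large $t$, so $\V=O(e^{-\nu t})$.

Finally, $m'=\nu_F(M_1-m)+\nu_L(\hat x-M_1)=O(\sqrt\V)$. Thus $m(t)=\tilde x+O(e^{-\nu t/2})$ for some $\tilde x$. By Jensen's inequality, $\Phi(\tilde x)\le C\varepsilon_\alpha^2<b$ for large $\alpha$. Hence $\E(\tilde x)=\Phi(\tilde x)^{q/2}\le C\varepsilon_\alpha^q$.
\end{proof}

The noise condition \eqref{new} arises because $S$ includes the followers. Under rank selection, the leaders alone provide a Lyapunov function, and they carry no noise. This is a mean-field form of the elitism principle for genetic algorithms \cite{Rud}.

\begin{theorem}\label{t3}
Consider the equilibrated weighted strategy with $\tilde g=f_1$. Assume (E1), (E3), (I1), (I2), $\nu_L\ge\nu_F$ and $(k-1)\sigma_F^2<2\nu_F$. Then there are $\alpha_0,C>0$ such that, for every constant $\alpha\ge\alpha_0$,
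\[
A(t)\le C\Big(e^{-\beta t}+\Big(\frac{\log\alpha}\alpha\Big)^{1/q}\Big)\qquad\text{for all }t\ge0,
\]
and the following limits exist and satisfy
\[
\lim_{t\to\infty}\int|x-m(t)|\,dg(t)=0,\qquad\lim_{t\to\infty}\E(m(t))\le\Em+C\,\frac{\log\alpha}\alpha .
\]
If in addition $\nu_F>\gamma_F+1/\bar\omega$, then $m(t)$ converges to a point $\tilde x$. For anisotropic noise, none of these conditions involves $\sigma_F$.
\end{theorem}

\begin{proof}
Take $\Phi$ from Lemma~\ref{l1} with $\epsilon=\frac12$, and let $S_1=\bar\omega^{-1}\int\Phi\,df_1$.

\emph{Step 1: selection decreases $S_1$.} By Markov's inequality, $g(B_{A/(1-\bar\omega)})\ge\bar\omega$. By (W3), there is thus a constant $A_*>0$ such that $A(t)\le A_*$ implies $c_t:=\sup_{P_t}\Psi<b$. In that case $\Phi\le c_t$ on $P_t$. Off $P_t$, (W1) gives $\Phi\ge\min\{\Psi,b\}\ge c_t$. Since $\int d\T=\rho_1'=0$, we obtain
\[
\int\Phi\,d\T=\int(\Phi-c_t)\,d\T\le0 .
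\]
Now \eqref{w1} yields
\begin{equation}\label{S1}
S_1'\le\kappa\big(\Phi(\hat x)-S_1\big)-cv_1\qquad\text{whenever }A\le A_* .
\end{equation}

\emph{Step 2: the uniform bound.} By \eqref{entry}, there is $t_1$, independent of large $\alpha$, with $A\le A_*$ on $[t_1,T_\alpha]$. On $[0,t_1]$ both $\hat x$ and $M_1$ are bounded, so Gr\"onwall's lemma for the second moment gives $S_1(t_1)\le C$. Then \eqref{S1}, \eqref{entry} and \eqref{gr} give $S_1(T_\alpha)\le C\varepsilon_\alpha^2$.

Consider the maximal interval starting at $T_\alpha$ on which $A\le A_*$ and $S_1\le b/4$. There, Lemma~\ref{l1} applied to $f_1/\bar\omega$ gives $\Phi(\hat x)\le S_1$. Hence
\[
S_1'\le-cv_1,\qquad\Phi(\hat x)\le S_1\le C\varepsilon_\alpha^2 .
\]
Thus $|\hat x|\le C\varepsilon_\alpha$, and Proposition~\ref{p1} gives $A\le C\varepsilon_\alpha$. For large $\alpha$ both constraints are strict, so the interval is $[T_\alpha,\infty)$. This proves the bound on $A$. It also shows that $v_1$ is bounded and integrable, and that $S_1$ decreases to a limit $S_\infty\le C\varepsilon_\alpha^2$.

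\emph{Step 3: consensus.} From \eqref{mf},
\begin{equation}\label{lead}
v_1'=-2\kappa v_1+\int|x-M_1|^2d\T,\qquad M_1'=\kappa(\hat x-M_1)+\frac1{\bar\omega}\int(x-M_1)\,d\T .
\end{equation}
With $u=\int_{P_t}|x-M_1|^2df_0$, the first equation gives $u-(2\kappa+1)v_1\le v_1'\le u$. So $u$ and $v_1'$ are integrable, and $v_1\to0$. Next, for $t\ge T_\alpha$,
\begin{equation}\label{cov}
\hat x-M_1=\frac{\int(x-M_1)(w-w(M_1))\,df_1}{\int w\,df_1},\qquad\int w\,df_1\ge\bar\omega e^{-\alpha b^{q/2}} .
\end{equation}
Hence $|\hat x-M_1|^2\le C_\alpha v_1\to0$, and $|M_1'|^2\le C_\alpha(v_1+u)$ is integrable. For each fixed $\tau$, it follows that $\sup_{s\in[t-\tau,t]}|\hat x(s)-M_1(t)|\to0$. Proposition~\ref{p1} on $[t-\tau,t]$, with $z=M_1(t)$, gives
\[
\limsup_{t\to\infty}\int|x-M_1(t)|\,dg(t)\le Ce^{-\beta\tau}.
\]
Letting $\tau\to\infty$, we get $m-M_1\to0$ and $\int|x-m|\,dg\to0$. Since $0\le S_1-\Phi(M_1)\le Cv_1$, we have $\Phi(m)\to S_\infty<b$. Therefore $\E(m)\to S_\infty^{q/2}\le C\varepsilon_\alpha^q$.

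\emph{Step 4: the limit point.} Assume $\nu_F>\gamma_F+1/\bar\omega$. If $S_\infty=0$, then $m\to0$. Otherwise $M_1$ eventually stays in a compact subset of the open set $\{0<\Phi<b\}$, on which $w$ is $C^1$. As $w$ is bounded, we have $|w(x)-w(M_1)|\le C'|x-M_1|$ for all $x$ and large $t$. Here and below, $C'$ may depend on the solution. By \eqref{cov},
\[
|\hat x-M_1|\le h:=C'v_1+e^{-t},
\]
and both $h$ and $h'$ are integrable.

Let $a=\int\varphi_h(x-M_1)\,dg$, with $\varphi_h$ as in the proof of Proposition~\ref{p1}. For the norm $\|y\|=\sum_j|y^{(j)}|$ we have $|\nabla\varphi_h\cdot y|\le\|y\|\le\varphi_h(y)$. Also $|\partial_h\varphi_h|\le d$. Convexity, \eqref{noise} centred at $M_1$, and $\kappa\ge\nu_F$ give
\[
a'\le-(\nu_F-\gamma_F)a+\|M_1'\|+C(h+|h'|).
\]
Since $|\T|\le g$, \eqref{lead} gives $\|M_1'\|\le Ch+a/\bar\omega$. As $\nu_F-\gamma_F-1/\bar\omega>0$, the function $a$ is integrable. So $M_1'$ is integrable, and both $M_1$ and $m$ converge.
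\end{proof}

\begin{remark}
For anisotropic noise, the weighted strategy is equilibrated whenever $\rho_1(0)=\bar\omega$, $g(0)$ has a density, and the level sets of $\E$ are Lebesgue null. Indeed, given $W$ and the clock, $X_t$ is the image of $X_0$ under one of finitely many invertible affine maps. Hence $g(t)$ has a density and charges no level set.
\end{remark}

\section{Sharpness and benchmark functions}\label{s5}

\subsection{Sharpness of the noise conditions}

\begin{proposition}\label{p3}
Assume (E1), and let the noise be isotropic with $d\ge2$.
\begin{itemize}
\item[(i)] Let the strategy be random, with $\gamma_F\ge\nu_F+\kappa\pi_{FL}/(\kappa+\pi_{LF})$. Let $\E$, $f_0(0)$ and $f_1(0)$ be symmetric about $x^*$. Then there is $c>0$ such that, for every $\alpha$, some solution has $A(t)\ge cA(0)$ for all $t$.
\item[(ii)] Let the strategy be weighted, with $\gamma_F>\nu_F$. Let $\E$ be coercive and $\supp f_0(0)$ unbounded. Then $\sup_tA(t)=\infty$ for every constant $\alpha$ and every solution.
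\end{itemize}
\end{proposition}

\begin{proof}
(i) The linear dynamics with $\hat x=M_1=0$ preserves the symmetry, so it solves \eqref{mf}. While the agent is a follower, $|X|$ is a geometric Brownian motion with drift $\gamma_F-\nu_F$. Hence $a_\lambda=\int|x|\,df_\lambda$ solves $a'=Qa$, with $Q$ as in \eqref{Q}. The off-diagonal entries of $Q$ are positive and $\det Q\le0$. So $Q$ has a nonnegative eigenvalue with a positive left eigenvector, which gives the claim.

(ii) Suppose that $A$ is bounded. Then some fixed ball has $\tilde g$-mass at least $\rho_*/2$ at all times, so $|\hat x|,|M_1|\le C'$. By (W3) and coercivity, $P_t\subset B_R$ for some $R>C'$ and all $t$. Let $\psi$ be a convex $C^2$ function that vanishes on $[0,R]$, is positive beyond $R$, and has bounded first and second derivatives. At $r=|x|$, the follower generator applied to $\psi(|x|)$ is at least
\[
\psi'(r)\Big(\gamma_F\frac{(r-C')^2}r-\nu_F(r+C')\Big)\ge\frac{\gamma_F-\nu_F}2\,r\psi'(r)\ge\frac{\gamma_F-\nu_F}2\,\psi(r),
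\]
provided that $R$ is large. No follower is promoted outside $B_R$. Thus $\int\psi(|x|)\,df_0$ grows exponentially, which contradicts $\psi(r)\le Cr$.
\end{proof}

Part (i) shows that (P2) is exact. Part (ii) shows that the noise bound in Theorem~\ref{t3} is exact, up to the case of equality. Letting the constant rates tend to zero with a fixed ratio shows that the noise bound in (P1) cannot be raised either. In particular, random selection tolerates strictly more isotropic noise than rank selection.

\begin{remark}
For the random strategy, $v_0'\ge(k\sigma_F^2-2\nu_F-\pi_{FL})v_0$, and $\pi_{FL}$ may be arbitrarily small. So decay of the variance for all rules requires $k\sigma_F^2\le2\nu_F$. When $\Gamma=k$ and $\nu_F=\nu_L$, condition \eqref{new} is therefore within a factor $4$ of the best possible.
\end{remark}

\subsection{Benchmark functions}

The Rastrigin function is coercive, has null level sets, and satisfies (E1) and (E3) with $q=2$ and $H$ a multiple of the identity. Near its minimizer, the Ackley function has the form $|x|u(x)+v(x)$, with $u,v$ smooth, $u(0)>0$ and $v=O(|x|^2)$. It satisfies (E1) and (E3) with $q=1$, and $H$ is again a multiple of the identity. In both cases $\Gamma=k$. With anisotropic noise, \eqref{new} then holds in every dimension as soon as $2\sigma_F^2\le\min\{\nu_F,\nu_L\}$.

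Typical experiments in \cite{AFT} use anisotropic noise with $\nu_F=1$, $\nu_L=10$ and $\sigma_F=4$. These values violate both \eqref{old} and $2\nu_F>\sigma_F^2$. They satisfy the parameter conditions of Theorem~\ref{t1} for the random, weighted and mixed strategies. They also satisfy those of Theorem~\ref{t3}, apart from the extra condition for the limit point.

\section{Conclusion}\label{s6}

Mean-field GKBO finds the global minimizer without well-prepared data, for general selection rules, and under conditions that do not involve $\alpha$. For nondegenerate minimizers, consensus at fixed $\alpha$ follows from the decay of a convex surrogate of the objective. With rank selection and a leader-based mean, this decay does not depend on the noise.

Several cases remain open. Theorems~\ref{t2} and \ref{t3} use (E3), which \cite{AFT} does not assume. For $\tilde g=g$ and fixed $\alpha$, outside the parameter range of Theorem~\ref{t2}, we control the population only for times proportional to $\alpha$. For anisotropic noise, (I2) excludes initial laws that leave an orthant at $x^*$ without followers, such as the initial cube in the experiments of \cite{AFT}. Finally, we have not treated finite populations or discrete time.

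\end{document}
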